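# A dimension theorem and generic multiplicity for equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed compact constraint set, a generic monotone equilibrium problem has at most one solution. We ask how many solutions a single generic bifunction can have when the constraint set ranges over all closed subsets of a compact metric space $X$. For continuous skew-symmetric bifunctions and $\dim X=d<\infty$, we prove that the largest number is generically at most $\dim(X\times X)+1$. It generically equals $2d+1$ if and only if $\dim(X\times X)=2d$, a condition satisfied by polyhedra and convex bodies. If $X$ is infinite-dimensional, a generic bifunction of this class has infinitely many solutions on some closed set. These results also hold within the problems that are solvable on $X$. As applications, we bound the number of cluster points of approximate solutions and determine the possible finite shapes of saddle sets in restrictions of a generic continuous game on two convex bodies.

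**Keywords:** Equilibrium problems; Generic multiplicity; Covering dimension; Essential map; Saddle point

## 1 Introduction

Let $(X,\rho)$ be a compact metric space, $f:X\times X\to\mathbb R$ a bifunction and $A\subset X$ a nonempty closed constraint set. The equilibrium problem [1, 2] asks for a point of

$$\operatorname{Sol}(f,A)=\{x\in A: f(x,y)\ge 0\ \text{ for all } y\in A\}.$$

Qiu, Jia and Peng [3] proved two results about it. Their approximation theorem allows $A$ to be replaced by arbitrary sets close to it in the Hausdorff distance. This models a decision maker who sees only some of the alternatives. Their generic uniqueness theorem says that most solvable monotone problems on $X$ have one solution. Earlier generic uniqueness theorems are due to Yu, Peng and Xiang [4], to Tan, Yu and Yuan [5] for saddle points, and to Kenderov and Ribarska [6] for zero-sum games.

By the Baire theorem, such a uniqueness result can cover countably many constraint sets chosen in advance. An approximation scheme, however, may choose its sets in response to $f$. We therefore ask for the generic value of

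$$N(f)=\sup\{\#\operatorname{Sol}(f,A): A\subset X\text{ nonempty and closed}\}.$$

Two cases are easy. A generic monotone bifunction is strictly monotone, so $N(f)=1$ (Remark 4.1). For minimization on an interval, where $f(x,y)=u(y)-u(x)$, a generic continuous $u$ has uncountable level sets [7], so $N(f)=\infty$.

Between these classes lie the *skew-symmetric* bifunctions, those with $f(x,y)+f(y,x)=0$. They are the payoffs of symmetric zero-sum games, and they include the minimization and saddle point bifunctions of [3]. For a generic continuous skew-symmetric $f$, with $d=\dim X$, we prove the following.

| Space $X$ | Generic multiplicity |
|---|---|
| $d<\infty$ and $\dim(X\times X)=2d$ | $N(f)=2d+1$ |
| $d<\infty$ and $\dim(X\times X)=2d-1$ | $\max\{d+2,\,2d-3\}\le N(f)\le 2d$ |
| $d=\infty$ | some $\operatorname{Sol}(f,A)$ is infinite |

Every compact metric space belongs to one of these rows. Thus the answer is 3 on an interval and 5 on a square, but it is 4 on Boltyanskii's two-dimensional compactum. In the second row we do not determine the exact value when $d\ge3$.

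To our knowledge, $N(f)$ has not been studied before. The closest results are topological. The count of equations behind the bound $2d+1$ follows the pattern of Hurewicz's theorem on the multiplicity of generic maps [8]. The role of $\dim(X\times X)$ is familiar from the theory of generic embeddings [9–12], whose intersection theorem we use. The difference here is that each equation involves only two of the unknown points, and perturbations must respect this form. The restriction changes the answer (Remark 3.1).

Section 2 collects the topological tools. Section 3 proves a dimension theorem for systems of pairwise equations. Section 4 derives the generic multiplicity, Section 5 gives applications, and Section 6 concludes.

## 2 Preliminaries

A compactum is a nonempty compact metric space, and maps are continuous. We give $\mathbb R^m$ the maximum norm, write $\|\cdot\|$ for the uniform norm, and put $I=[-1,1]$. A property is *generic* in a complete metric space if it holds on a residual subset.

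Cohomology is Čech cohomology, and $\mathbb F$ denotes $\mathbb Q$ or $\mathbb Z_p$ with $p$ prime. We write $\dim Y$ for the covering dimension. The cohomological dimension $\dim_{\mathbb F}Y$ is the supremum of the $r$ such that $H^r(Y,A;\mathbb F)\neq0$ for some closed $A$. We use the following standard facts about compacta [13, 14].

- **(D1)** For $m\ge1$, $\dim Y<m$ if and only if every map from a closed subset of $Y$ to $S^{m-1}$ extends over $Y$.
- **(D2)** If $Y$ is a countable union of closed sets, then $\dim Y$ is the supremum of their dimensions. The same holds for $\dim_{\mathbb F}$. Also $\dim_{\mathbb F}Y\le\dim Y$.
- **(D3)** If $\dim Y=d<\infty$, then either $\dim(Y\times Y)=2d$ and $\max_{\mathbb F}\dim_{\mathbb F}Y=d$, or $\dim(Y\times Y)=2d-1$ and $\max_{\mathbb F}\dim_{\mathbb F}Y=d-1$.

In the second case of (D3), necessarily $d\ge2$, and $Y$ is called a *Boltyanskii compactum*. Polyhedra and convex bodies satisfy $\dim_{\mathbb F}Y=\dim Y$ for every $\mathbb F$.

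**Intersection theorem** ([10, 11]; see [12, Theorem 1.5]) *Let $Y_1,Y_2$ be compacta of dimension at most $d$ with $\dim(Y_1\times Y_2)<2d$. Then the pairs of maps with disjoint images are dense in $C(Y_1,\mathbb R^{2d})\times C(Y_2,\mathbb R^{2d})$.*

**Banach–Mazur theorem** ([15, Theorem 8.33]) *Let two players alternately choose nonempty open sets $\mathcal O_1\supset\mathcal B_1\supset\mathcal O_2\supset\mathcal B_2\supset\cdots$ in a topological space. If the second player has a strategy ensuring $\bigcap_j\mathcal B_j\subset Q$, then $Q$ is residual.*

**Definition 2.1** A map $e:Y\to I^m$ of a compactum is *essential* if every map $g:Y\to\mathbb R^m$ with $\|g-e\|<1$ has a zero. It is *$\mathbb F$-essential* if

$$e^*:H^m(I^m,\partial I^m;\mathbb F)\to H^m(Y,e^{-1}(\partial I^m);\mathbb F)$$

is nonzero.

The next three lemmas use classical arguments. We prove them in the form needed below.

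**Lemma 1**

1. *An $\mathbb F$-essential map is essential. For $m=1$ the converse holds.*
2. *A finite product of $\mathbb F$-essential maps is $\mathbb F$-essential.*
3. *If $\dim Y\ge m\ge1$, then $Y$ has an essential map to $I^m$.*

*Proof* (1) If $\|g-e\|<1$, then $g$ and $e$ are linearly homotopic as maps $(Y,e^{-1}(\partial I^m))\to(\mathbb R^m,\mathbb R^m\setminus\{0\})$. If $g$ has no zero, then $g^*=0$, and so $e^*=0$.

Conversely, let $m=1$ and $e^*=0$. By the exact sequence of the pair, the indicator of $e^{-1}(1)$ on $e^{-1}(\partial I)$ extends to a locally constant function $Y\to\mathbb F$. Hence some clopen set $Y_+$ contains $e^{-1}(1)$ and misses $e^{-1}(-1)$. Put $g=(e+1)/2$ on $Y_+$ and $g=(e-1)/2$ elsewhere. Then $\|g-e\|<1$ and $g$ has no zero.

(2) This is the Künneth formula for compact pairs over a field.

(3) By (D1), some map $A\to\partial I^m$, with $A$ closed, does not extend to a map $Y\to\partial I^m$. Extend it to $e:Y\to I^m$. Suppose that $g$ has no zero and $\|g-e\|<1$. Then $e|_A$ is homotopic in $\partial I^m$ to the restriction of $g/|g|$. Borsuk's homotopy extension theorem gives a contradiction. □

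**Lemma 2** *Let $Y$ be a compactum with $\dim Y\le d<\infty$.*

1. *If $\dim_{\mathbb F}Y=d\ge1$, some closed subset of $Y$ has an $\mathbb F$-essential map to $I^d$.*
2. *If $\dim_{\mathbb F}Y=d-1\ge2$, some closed subset of $Y$ has an $\mathbb F$-essential map to $I^{d-2}$.*

*Proof* Let $r=\dim_{\mathbb F}Y$ and choose a nonzero class in some $H^r(Y,A;\mathbb F)$. If $r=d$ or $\mathbb F=\mathbb Q$, the universal coefficient formula lets us choose it to be the image of an integral class. Represent that integral class by a map $(Y,A)\to(K(\mathbb Z,r),*)$. In the remaining case, represent the class by a map to $(K(\mathbb Z_p,d-1),*)$.

Since $\dim Y\le d$, the map can be deformed relative to $A$ into the $d$-skeleton. This skeleton can be taken to be $S^d$, $S^{d-1}$ or $S^{d-1}\cup_pD^d$. It therefore has the form $S^m\wedge M$, where, respectively,

$$(m,M)=(d,S^0),\qquad(d-2,S^1),\qquad(d-2,S^1\cup_pD^2).$$

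We obtain $\psi:(Y,A)\to(S^m\wedge M,*)$ with $\psi^*(s\wedge w)\ne0$, where $s$ generates $H^m(S^m;\mathbb F)$ and $w\in\widetilde H^{r-m}(M;\mathbb F)$.

Write $S^m=\mathbb R^m\cup\{*\}$. Let $B$ be a closed contractible neighborhood of the base point of $M$, and put $M'=\overline{M\setminus B}$. Set

$$(R,R_0)=(I^m,\partial I^m)\times(M',M'\cap B).$$

By excision, $s\wedge w$ comes from a product class $s'\times w'\in H^r(R,R_0;\mathbb F)$. Its pullback to $(\psi^{-1}R,\psi^{-1}R_0)$ must be nonzero. Writing $\psi=(e,\psi')$ on $\psi^{-1}R$, this pullback is $e^*s'\smile\psi'^*w'$. Thus $e^*s'\ne0$. □

**Lemma 3** *Let $D$ be $\dim$ or $\dim_{\mathbb F}$, let $X$ be a compactum, and let $m$ be an integer with $1\le m\le D(X)$. Let $X_D^m$ be the set of points all of whose closed neighborhoods $V$ satisfy $D(V)\ge m$. Then $X_D^m$ is nonempty, closed, and has no isolated points.*

*Proof* Its complement is open. Suppose that a closed set $V$ contains at most one point of $X_D^m$. Apart from that point, $V$ is covered by countably many closed sets with $D<m$. So $D(V)<m$ by (D2). Apply this to $V=X$ and to a small closed neighborhood of a supposed isolated point of $X_D^m$. □

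In particular, every neighborhood of a point $z\in X_D^m$ contains any finite number of disjoint compacta that miss $z$ and satisfy $D\ge m$.

## 3 A dimension theorem

**Definition 3.1** Let $G$ be a graph on $\{1,\dots,k\}$ with edge set $E$, and let $X_1,\dots,X_k$ be compacta. A *system* is a map

$$g:\prod_iX_i\to\mathbb R^E,\qquad g(x)=\big(g_{ij}(x_i,x_j)\big)_{ij\in E,\ i<j}.$$

It is *stable* if $\|g\|\le1$ and every system $g'$ with $\|g'-g\|<1$ has a zero.

A system that is an essential map to $I^E$ is stable. Stability is the weaker requirement, since it involves only perturbations that are themselves systems.

**Theorem A**

1. *If $\sum_i\dim X_i<\#E$, then the systems without zeros are dense among all systems.*
2. *The same holds if $G$ is complete, $k=2d+1$, $\dim X_i\le d$ for all $i$, and $\dim(X_1\times X_2)<2d$.*
3. *Suppose that each $X_i$ has an $\mathbb F$-essential map to $I^{m_i}$, for a common field $\mathbb F$. If each edge can be assigned to one of its endpoints so that $i$ receives at most $m_i$ edges, then some system is an essential map to $I^E$.*
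4. *If $G$ is complete, $k=d+2$ and $\dim X_i\ge d\ge1$ for all $i$, then a stable system exists.*

*Proof* (1) Let $d_i=\dim X_i$. Take a fine finite open cover of $X_i$ in which each point lies in at most $d_i+1$ members. Mark a point $p_{i,a}$ in each member, and choose a subordinate partition of unity $\lambda_i=(\lambda_{i,a})_a$. Then $\lambda_i$ maps $X_i$ into a polyhedron $K_i\subset\mathbb R^{M_i}$ of dimension at most $d_i$. The function $g_{ij}$ is uniformly close to

$$\sum_{a,b}g_{ij}(p_{i,a},p_{j,b})\,\lambda_{i,a}(x_i)\lambda_{j,b}(x_j).\tag{3.1}$$

The image of this new system lies in a polynomial image of $\prod_iK_i$, which has measure zero in $\mathbb R^E$. Subtracting a small constant vector outside the image removes all zeros.

(2) Let $E_i$ be the set of edges at $i$, so that $\#E_i=2d$, and regard $\mathbb R^{E_i}$ as a coordinate subspace of $\mathbb R^E$. Approximate the bilinear functions in (3.1) by piecewise affine functions $\varphi_{ij}$ on $K_i\times K_j$. We may then assume that $g_{ij}=\varphi_{ij}(\lambda_i,\lambda_j)$.

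Choose a simplex of each $K_i$ and a closed domain of affinity of each $\varphi_{ij}$. The points $x$ whose images lie in these sets form a closed *piece* of $\prod_iX_i$. Finitely many pieces cover the product.

Fix a piece. Its $i$th simplex lies in an affine subspace of dimension exactly $d$, after enlarging $M_i$ if necessary. Let $s_i(x_i)\in\mathbb R^d$ be affine coordinates of the orthogonal projection of $\lambda_i(x_i)$ onto this subspace. Then $s_i$ is continuous on all of $X_i$, and on the piece

$$g(x)=c+\sum_{i=1}^kL_is_i(x_i),\qquad L_i:\mathbb R^d\to\mathbb R^{E_i}\text{ linear}.$$

Put $V=\sum_{i\ge3}L_i(\mathbb R^d)$. We first arrange that, for every piece,

$$\mathbb R^E=\mathbb R^{E_1}\oplus V=\mathbb R^{E_2}\oplus V.\tag{3.2}$$

The rows of $(L_3,\dots,L_k)$ indexed by $E\setminus E_1$ form a square matrix of order $d(2d-1)$. The first equality in (3.2) holds when this matrix is invertible.

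Its determinant is a nonzero polynomial in the entries of the $L_i$. To see this, order $\{3,\dots,k\}$ cyclically. Assign to each $i\ge3$ the edge $\{2,i\}$ and the edges to its $d-1$ successors. Each edge outside $E_1$ is assigned exactly once. Letting $L_i$ send the coordinate vectors to the edges assigned to $i$ gives a permutation matrix. The same argument applies to $E_2$.

Now add a linear function to each $\varphi_{ij}$. The pieces do not change. For a fixed piece, $(L_1,\dots,L_k)$ depends on the added functions through a surjective affine map onto $\prod_i\operatorname{Hom}(\mathbb R^d,\mathbb R^{E_i})$. Hence arbitrarily small additions achieve (3.2) for all pieces at once.

Next consider the systems

$$g(x)+a(x_1)+b(x_2),\qquad a\in C(X_1,\mathbb R^{E_1}),\quad b\in C(X_2,\mathbb R^{E_2}).$$

Fix a piece and let $\pi:\mathbb R^E\to\mathbb R^E/V\cong\mathbb R^{2d}$ be the quotient map. A zero in this piece satisfies

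$$\pi\big(c+L_1s_1(x_1)+a(x_1)\big)=-\pi\big(L_2s_2(x_2)+b(x_2)\big).\tag{3.3}$$

By (3.2), sending $(a,b)$ to the two sides of (3.3) is a homeomorphism onto $C(X_1,\mathbb R^{2d})\times C(X_2,\mathbb R^{2d})$. By the intersection theorem and compactness, the two sides have disjoint images for an open dense set of pairs $(a,b)$. Intersecting these finitely many sets gives arbitrarily small $a,b$ for which no piece contains a zero.

(3) Let $e^i:X_i\to I^{m_i}$ be $\mathbb F$-essential. Use distinct coordinates of $e^i$ as the functions on the edges assigned to $i$. This defines a system $g$. Given any map $g'$ with $\|g'-g\|<1$, append to it the unused coordinates of the $e^i$. The resulting map is at distance less than 1 from $\prod_ie^i$, so it has a zero by Lemma 1.

(4) Take essential maps $e^j=(e^j_1,\dots,e^j_d):X_j\to I^d$. For $i<j$ with $i\le d-1$, put $g_{ij}(x_i,x_j)=e^j_i(x_j)$. The remaining edges form a triangle on $d,d+1,d+2$. Assign one of them to each of these vertices, and use $e^j_d(x_j)$ on the edge assigned to $j$.

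Let $g'$ be a system with $\|g'-g\|<1$. Choose $x_1,\dots,x_{d-1}$ successively, taking for $x_j$ a zero of

$$\big(g'_{1j}(x_1,\cdot),\dots,g'_{j-1,j}(x_{j-1},\cdot),\,e^j_j,\dots,e^j_d\big).$$

For $j\in\{d,d+1,d+2\}$ put

$$Y_j=\{y\in X_j:g'_{ij}(x_i,y)=0\text{ for all }i\le d-1\}.$$

This set is nonempty because $e^j$ is essential. A function on $Y_j$ at distance less than 1 from $e^j_d$ extends over $X_j$ with the same bound. Since $e^j$ is essential, it vanishes somewhere on $Y_j$.

Thus $e^j_d|_{Y_j}$ is essential, and hence $\mathbb Q$-essential by Lemma 1. The product of these three maps is therefore essential. So the three remaining equations of $g'$ have a common solution in $Y_d\times Y_{d+1}\times Y_{d+2}$. □

*Remark 3.1* In part (1), one cannot replace $\sum_i\dim X_i$ by $\dim\prod_iX_i$. If $Y$ is a two-dimensional Boltyanskii compactum, then $\dim Y^4=5$ [14], so every map $Y^4\to\mathbb R^6$ can be approximated by maps without zeros. Nevertheless, part (4) gives a stable system of six equations on $Y^4$.

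*Remark 3.2* Part (3) applies to the complete graph on $2m+1$ vertices with all $m_i=m$. Order the vertices cyclically and assign to each one the edges to its $m$ successors.

## 4 Generic multiplicity

Let $S(X)$ be the Banach space of continuous skew-symmetric bifunctions on a compactum $X$. Following [3], we also consider the closed subset of solvable problems,

$$S_1(X)=\{f\in S(X):\operatorname{Sol}(f,X)\ne\emptyset\}.$$

Throughout, $\mathcal S$ denotes either $S(X)$ or $S_1(X)$.

Call $T\subset X$ a *tie* of $f$ if $f=0$ on $T\times T$. By skew-symmetry, every $\operatorname{Sol}(f,A)$ is a tie. Conversely, a nonempty tie $T$ satisfies $\operatorname{Sol}(f,\overline T)=\overline T$. So $N(f)$ is the supremum of the sizes of ties.

We use three kinds of perturbation.

**Extension.** Let $X_1,\dots,X_k\subset X$ be disjoint compacta, and let $r_{ij}\in C(X_i\times X_j)$ be given for some pairs $i<j$. Let $Z$ be a closed symmetric subset of $X\times X$ missing these products. Then some $r\in S(X)$ extends the $r_{ij}$, vanishes on $Z$, and has norm $\max\|r_{ij}\|$. Indeed, define it on $X_j\times X_i$ by skew-symmetry, apply Tietze's theorem, and take the skew-symmetric part.

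**Tilting.** This is a variant of the perturbation in [3, Theorem 4.1]. For $x^*\in\operatorname{Sol}(f,X)$ and $\eta>0$, put

$$f^\eta(x,y)=f(x,y)+\eta\big(\rho(y,x^*)-\rho(x,x^*)\big).$$

Then $f^\eta(x^*,y)\ge\eta\rho(y,x^*)$. Testing a solution against $x^*$ shows that

$$\|g-f^\eta\|<\eta\delta\ \text{ and }\ x\in\operatorname{Sol}(g,X)\quad\Longrightarrow\quad\rho(x,x^*)<\delta.\tag{4.1}$$

**Flattening.** Let $z\in\operatorname{Sol}(f,X)$, and let $\chi:X\to[0,1]$ be continuous and equal to 1 on an open neighborhood $U$ of $z$. With $\bar\chi=1-\chi$, put

$$\hat f(x,y)=\bar\chi(x)\bar\chi(y)f(x,y)+\chi(x)\bar\chi(y)f(z,y)+\bar\chi(x)\chi(y)f(x,z).$$

This bifunction is skew-symmetric, and it is close to $f$ when the support of $\chi$ is small. Moreover,

$$\hat f(x,y)=\bar\chi(y)f(z,y)\ge0\qquad(x\in U,\ y\in X).\tag{4.2}$$

**Lemma 4.1** *Let $z$ be a nonisolated point of $X$ and let $\mathcal O\subset\mathcal S$ be nonempty and open. There are a nonempty open $\mathcal O'\subset\mathcal O$ and an open neighborhood $U$ of $z$ such that $f+r\in\mathcal S$ whenever $f\in\mathcal O'$ and $r\in S(X)$ vanishes outside $U\times U$.*

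*Proof* Only $\mathcal S=S_1(X)$ needs proof. Some member of $\mathcal O$ has a solution $x^*\ne z$, because if $z$ is a solution we can flatten at $z$. Tilt this member slightly at $x^*$, and put $\delta=\rho(z,x^*)/2$. By (4.1), all nearby problems have their solutions outside the open ball $U$ of radius $\delta$ about $z$. Changes inside $U\times U$ preserve these solutions. □

**Theorem 4.1** *Let $\dim X=d<\infty$. A generic $f\in\mathcal S$ satisfies*

$$N(f)\le\dim(X\times X)+1.$$

*More precisely, for generic $f\in\mathcal S$:*

1. *if $\dim(X\times X)=2d$, then $N(f)=2d+1$;*
2. *if $\dim(X\times X)=2d-1$, then $\max\{d+2,\,2d-3\}\le N(f)\le2d$.*

*Proof* **Upper bound.** Put $k=\dim(X\times X)+2$ and fix disjoint compacta $X_1,\dots,X_k\subset X$. Each $f$ restricts to a system on the complete graph, whose zeros are the ties with one point in each $X_i$. The set of $f$ for which this system has no zero is open. We show that it is dense.

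If $k=2d+2$, then $\binom k2>kd$ and Theorem A(1) applies. If $k=2d+1$, then Theorem A(2) applies. Let $\delta>0$ be smaller than the distances between the $X_i$. By extension, for each $f$ there are arbitrarily small $r\in S(X)$, vanishing on $\{\rho(x,y)\le\delta\}$, such that the system of $f+r$ has no zero. This proves density in $S(X)$.

In $S_1(X)$, first replace $f$ by a small tilt $f^\eta$ at a solution $x^*$, and then take $\|r\|<\eta\delta$. The point $x^*$ remains a solution.

Finally, let the $X_i$ range over the closures of members of a countable base. By the Baire theorem, a generic $f$ has no tie of size $k$.

**Lower bounds.** The case $d=0$ is trivial. For $d\ge1$, consider the following values of $k$:

- $k=2d+1$ in case (1), using Lemma 2(1) and Remark 3.2;
- $k=2d-3$ in case (2) with $d\ge3$, using Lemma 2(2) and Remark 3.2;
- $k=d+2$, using Theorem A(4).

For each value, the indicated results, together with (D3) and Lemma 3, give a nonisolated point $z$ with the following property. Every neighborhood of $z$ contains disjoint compacta $X_1,\dots,X_k$ that carry a stable system on the complete graph.

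Let $\mathcal O\subset\mathcal S$ be nonempty and open. Take $\mathcal O'$ and $U$ from Lemma 4.1. Choose $f\in\mathcal O'$ and $\eta>0$ such that the ball in $\mathcal S$ of radius $3\eta$ about $f$ lies in $\mathcal O$. As $f(z,z)=0$, we may shrink $U$ so that $|f|\le\eta$ on $U\times U$.

Choose the $X_i$ in $U$, with a stable system $g$. Extend the functions $\eta g_{ij}-f$ to an $r$ that vanishes outside $U\times U$ and has $\|r\|\le2\eta$. Then $f+r\in\mathcal O$. By stability, every bifunction in $\mathcal S$ at distance less than $\eta$ from $f+r$ has a tie of size $k$. Thus $N\ge k$ on an open dense set. □

In infinite dimension, the ties can be made to extend one another.

**Theorem 4.2** *If $\dim X=\infty$, then for generic $f\in\mathcal S$ there is a closed $A\subset X$ with $\operatorname{Sol}(f,A)$ infinite.*

*Proof* The nested compacta $X^m_{\dim}$ of Lemma 3 have a common point $z$. Put $X_0=\{z\}$. We describe a strategy for the second player in the Banach–Mazur game on $\mathcal S$. First shrink $\mathcal O_1$ by Lemma 4.1, and keep the resulting neighborhood $U$ for the whole game.

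At move $j$, disjoint compacta $X_0,\dots,X_{j-1}\subset U$ have been chosen. Take $f_j\in\mathcal O_j$ and $\eta>0$ such that the ball of radius $3\eta$ about $f_j$ lies in $\mathcal O_j$. By Lemma 3, choose a compactum $X_j\subset U$ with $\dim X_j\ge j$, disjoint from the earlier ones, and so close to $z$ that

$$|f_j(x,y)-f_j(x,z)|\le\eta\qquad(x\in X,\ y\in X_j).$$

Let $(e_0,\dots,e_{j-1}):X_j\to I^j$ be essential. By extension, there is $f_j'\in S(X)$ with $\|f_j'-f_j\|\le2\eta$ and

$$f_j'(x,y)=f_j(x,z)+\eta e_i(y)\qquad(x\in X_i,\ y\in X_j,\ i<j),$$

which agrees with $f_j$ on $(X_0\cup\dots\cup X_{j-1})^2$ and outside $U\times U$. Then $f_j'\in\mathcal S$. Let $\mathcal B_j$ be the open ball of radius $\eta/2$ about $f_j'$.

Suppose that $f\in\mathcal B_j$ has a tie $\{x_0,\dots,x_{j-1}\}$ with $x_i\in X_i$. Since $x_0=z$,

$$|f_j(x_i,z)|=|f_j'(x_i,z)-f(x_i,z)|<\eta/2.$$

Hence $|f(x_i,y)-\eta e_i(y)|<\eta$ for all $y\in X_j$ and $i<j$. Essentiality gives $x_j\in X_j$ with $f(x_i,x_j)=0$ for all $i<j$.

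If $f$ belongs to every $\mathcal B_j$, we can start from $\{z\}$ and repeat this step indefinitely. So $f$ has an infinite tie, and the Banach–Mazur theorem applies. □

**Corollary 4.1** *A compactum $X$ is finite-dimensional if and only if a generic $f\in\mathcal S$ has finitely many solutions on every closed constraint set.*

The next theorem shows that the largest multiplicity already occurs in arbitrarily good approximations of $X$. We write $h$ for the Hausdorff distance.

**Theorem 4.3** *Let $1\le d=\dim X<\infty$. Suppose that every nonempty open subset of $X$ contains a compactum $Y$ with $\dim(Y\times Y)=2d$, as holds for a convex body in $\mathbb R^d$. Then a generic $f\in S_1(X)$ has exactly one solution on $X$, and there are finite sets $A_n$ with*

$$h(A_n,X)\to0,\qquad\#\operatorname{Sol}(f,A_n)=2d+1\quad\text{for all }n.$$

*Proof* For each $\delta>0$, (4.1) shows that $\operatorname{diam}\operatorname{Sol}(f,X)\le2\delta$ on an open dense set. This gives generic uniqueness.

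Fix $\delta>0$, and let $f$ have a solution $z$. Tilt slightly at $z$. Then flatten at $z$, with $\chi$ supported in a small ball of radius less than $\delta$. By (4.2), the resulting $\hat f$ vanishes on $U\times U$, has $z$ as a solution, and satisfies

$$\hat f(x,y)\ge\eta\delta\qquad(x\in U,\ \rho(y,z)\ge\delta).$$

The hypothesis implies that $X$ has no isolated points. By (D3), Lemmas 2 and 3 and Remark 3.2, the set $U\setminus\{z\}$ contains $2d+1$ disjoint compacta with a stable system $g$. For small $\theta>0$, extend $\theta g$ to an $r$ vanishing outside $(U\setminus\{z\})^2$. Then $\hat f+r$ still has the solution $z$.

Every $f'\in S_1(X)$ with $\|f'-\hat f-r\|<\min\{\theta,\eta\delta\}$ has a tie $T\subset U$ of size $2d+1$. It also satisfies $f'(x,y)>0$ for $x\in T$ and $\rho(y,z)\ge\delta$. Let $A$ be the union of $T$ and a finite $\delta$-net in $\{y:\rho(y,z)\ge\delta\}$. Then $\operatorname{Sol}(f',A)=T$ and $h(A,X)\le2\delta$.

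Such a set $A$ therefore exists for an open dense set of problems. Intersect these sets over $\delta=1/n$. □

*Remark 4.1* Among all solvable monotone bifunctions, as in [3], the generic multiplicity is 1. The perturbation $f^\eta(x,y)-\eta\rho(x,y)$ preserves the solution $x^*$. So, for each $n$, the open condition

$$\sup_{\rho(x,y)\ge1/n}\big(f(x,y)+f(y,x)\big)<0$$

is dense. Together these conditions exclude two solutions on any constraint set.

## 5 Applications

### 5.1 Approximate solutions

Call $(x_n)$ an *approximating sequence* for $f$ if there are a nonempty closed $A\subset X$, sets $A_n\subset X$, bifunctions $f_n$ and numbers $\epsilon_n\to0$ such that

$$\|f_n-f\|\to0,\qquad h(A_n,A)\to0,\qquad x_n\in A_n,\qquad f_n(x_n,y)\ge-\epsilon_n\quad(y\in A_n).$$

For $f\in S(X)$, the approximation theorem of [3] says that every cluster point of such a sequence lies in $\operatorname{Sol}(f,A)$.

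**Proposition 5.1** *For generic $f\in\mathcal S$ the following hold.*

1. *If $d=\dim X<\infty$, every approximating sequence has at most $\dim(X\times X)+1$ cluster points. This bound is attained if $\dim(X\times X)=2d$ or $d=2$.*
2. *If $\dim X=\infty$, some approximating sequence has infinitely many cluster points.*

*Proof* The cluster points form a tie. Conversely, given a finite or countable tie $T$, take $f_n=f$, $A_n=A=\overline T$, and a sequence visiting each point of $T$ infinitely often. Now apply Theorems 4.1 and 4.2. □

### 5.2 Saddle point problem

Let $\phi\in C(X\times Y)$. A saddle point on $B\times C\subset X\times Y$ is a pair $(x^*,y^*)\in B\times C$ with

$$\phi(x,y^*)\le\phi(x^*,y^*)\le\phi(x^*,y)\qquad(x\in B,\ y\in C).$$

The saddle points form a product $P\times Q$ on which $\phi$ is constant. We say that $\phi$ *admits the shape* $p\times q$ if $\#P=p$ and $\#Q=q$ for some closed $B,C$. Equivalently, $\phi$ is constant on some product of $p$ points and $q$ points.

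Let $\mathcal P$ be either $C(X\times Y)$ or its closed subset of functions that have a saddle point on $X\times Y$.

**Proposition 5.2** *Let $X,Y$ be compacta such that, for a common field $\mathbb F$,*

$$\dim X=\dim_{\mathbb F}X=m,\qquad\dim Y=\dim_{\mathbb F}Y=n,\qquad1\le m,n<\infty.$$

*For generic $\phi\in\mathcal P$ and all positive integers $p,q$, the function $\phi$ admits the shape $p\times q$ if and only if*

$$(p-n)(q-m)\le mn+1.\tag{5.1}$$

*Proof* Condition (5.1) says that $pq-1\le pm+qn$. By the Baire theorem we may fix $p,q$. We treat the space of functions with a saddle point. For $C(X\times Y)$, omit the steps that preserve it.

**Suppose that (5.1) fails.** Fix disjoint compacta $X_1,\dots,X_p\subset X$ and disjoint compacta $Y_1,\dots,Y_q\subset Y$. Consider the condition that the matrix $(\phi(x_i,y_j))$ is nonconstant for all $x_i\in X_i$ and $y_j\in Y_j$. It is open. As in Theorem 4.1, it suffices to prove that it is dense.

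Let $(x^*,y^*)$ be a saddle point of $\phi$. For small $\delta>0$, choose continuous functions $\beta_{ij}$ equal to 1 on $X_i\times Y_j$, equal to 0 on the other blocks, and constant on the product of the $\delta$-balls about $x^*$ and $y^*$.

Add $\eta(\rho(y,y^*)-\rho(x,x^*))$ to $\phi$, with $\eta>0$ small. Replace the result by an interpolant $\tilde\phi$ of the form (3.1), using fine covers of $X$ and $Y$ of mesh less than $\delta/2$. By deleting $x^*$ from all but one member of its cover, we may arrange that it lies in only one member and is the marked point there. Do the same for $y^*$.

Then $(x^*,y^*)$ is a saddle point of $\tilde\phi$, and the saddle inequalities hold with margin at least $\eta\delta/2$ outside the $\delta$-balls. It therefore remains a saddle point of $\tilde\phi-\sum c_{ij}\beta_{ij}$ for all small $c\in\mathbb R^{pq}$.

If this function has a constant matrix, then $c_{ij}=\tilde\phi(x_i,y_j)-t$ for some $t\in\mathbb R$. All such $c$ lie in a polynomial image of $K\times\mathbb R$, where $K$ is a polyhedron of dimension at most $pm+qn$. Since $pm+qn+1<pq$, almost every small $c$ avoids this set.

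**Suppose that (5.1) holds.** We may assume $pq>1$. Let $G$ be the complete bipartite graph with $p$ rows and $q$ columns, with the edge $(1,1)$ removed. We claim that a set of edges meeting exactly $p'$ rows and $q'$ columns has at most $p'm+q'n$ elements.

For $(p',q')=(p,q)$ this is (5.1). It is immediate if $p'\le n$ or $q'\le m$. In the remaining case,

$$(p'-n)(q'-m)<(p-n)(q-m)\le mn+1,$$

so $p'q'\le p'm+q'n$. By Hall's marriage theorem, the edges can be assigned to endpoints with at most $m$ at each row and at most $n$ at each column.

Let $\phi$ have a saddle point $(x^*,y^*)$, and let $\eta>0$. By Lemmas 2 and 3, there are open sets $U\not\ni x^*$ and $W\not\ni y^*$ with the following properties:

- $\phi$ is within $\eta$ of a constant $v$ on $U\times W$;
- $U$ contains disjoint compacta $X_1,\dots,X_p$ with $\mathbb F$-essential maps to $I^m$;
- $W$ contains disjoint compacta $Y_1,\dots,Y_q$ with $\mathbb F$-essential maps to $I^n$.

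Theorem A(3) gives a system $g$ on $G$ that is an essential map. Put $g_{11}=0$. Change $\phi$ by at most $2\eta$, only inside $U\times W$, so that it equals $v+\eta g_{ij}$ on $X_i\times Y_j$. The saddle point survives.

If $\phi'$ is at distance less than $\eta/2$ from the new function, then the map

$$\eta^{-1}\big(\phi'(x_i,y_j)-\phi'(x_1,y_1)\big)_{(i,j)\ne(1,1)}$$

is at distance less than 1 from $g$, and so has a zero. Hence the shape $p\times q$ is admitted on an open dense set. □

For example, a generic continuous game on $[0,1]\times[0,1]$ has a restriction with a $2\times3$ saddle set, but none with a $2\times4$ or $3\times3$ saddle set.

## 6 Conclusion

For continuous skew-symmetric equilibrium problems on a compactum, generic uniqueness holds on all closed constraint sets at once only in dimension zero. In finite dimension $d$ it is replaced by the bound $2d+1$, which is generically attained exactly when $\dim(X\times X)=2d$. In infinite dimension even finiteness fails. The same numbers govern the cluster points of approximate solutions. For Boltyanskii compacta the generic multiplicity is 4 when $d=2$. For $d\ge3$ it lies between $\max\{d+2,2d-3\}$ and $2d$, and we leave its exact value open.
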